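# Clarke critical values of Lipschitz integral functionals in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\Omega$ be a bounded planar domain and let $J(u)=\int_\Omega \frac12|\nabla u|^2-F(u)$ on $H^1_0(\Omega)$. The potential $F$ is either subanalytic and locally Lipschitz, with a derivative of polynomial growth, or a real power $|t|^q/q$ with $q\ge1$. At each singular point $c$ of $F$ we assume that $F'(c+t)$ is $O(|t|)$, or else is equivalent on each side to a positive multiple of $|t|^{q-2}t$ for one exponent $1\le q<2$. The model is $F(t)=|t|$. We prove that the Clarke critical values of $J$ form a countable set if $\partial\Omega$ is analytic, and a set of Hausdorff dimension zero if $\partial\Omega$ is $C^\infty$. On analytic planar domains it follows that the Lane–Emden spectrum is countable for every $q\geq1$, and that the Fučík spectrum is a countable union of points and analytic arcs. In the last section we show that, for $1\le q<2$, the Lane–Emden spectrum of a ball of any dimension $n\ge2$ has a finite accumulation point.

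**Key words** Clarke critical point, Morse–Sard theorem, discontinuous nonlinearity, Lane–Emden spectrum, Fučík spectrum.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 35P30, 35R35, 58K05

## 1 Introduction

Bolte, Daniilidis, Lewis and Shiota [3] proved that a locally Lipschitz subanalytic function on $\mathbb R^n$ has countably many Clarke critical values, and finitely many on each compact set. In infinite dimensions the Sard property fails even for smooth functions (Kupka [14]; see [15] for polynomial maps). It is restored when the gradient is a Fredholm map. Pohožaev [19] treats functionals that are sufficiently smooth compared with the nullity of their critical points, and Fučík, Nečas, Souček and Souček [10] treat analytic ones.

A principal use of Clarke critical points falls under neither theory. Since the work of Chang [6], they have served to solve elliptic equations with discontinuous nonlinearities, through functionals such as
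$$J(u)=\int_\Omega \tfrac12|\nabla u|^2-|u| .$$
The integrand is semialgebraic, but $J$ is not differentiable. Moreover a solution may have infinite Morse index, so that the usual reduction to finitely many variables is unavailable.

The same difficulties occur for the potentials $|u|^q/q$ with $1<q<2$. Their nonzero critical values correspond to the *Lane–Emden spectrum*, that is, to the critical values of the Dirichlet integral on the unit sphere of $L^q$. The survey of Brasco and Franzina [4] records that this spectrum is closed and unbounded, and that it need not be discrete on disconnected sets. For $1\le q<2$ we know of no earlier result that prevents it from containing an interval, even on a disc.

Our main result (Theorem 10) concerns planar domains and the potentials of Definition 1, which include all these examples. If the boundary is analytic, $J$ has countably many Clarke critical values. If the boundary is $C^\infty$, these values form a set of Hausdorff dimension zero. No nondegeneracy is required of the solutions or of their nodal sets.

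The proof also shows that the Fučík spectrum of an analytic planar domain is a countable union of points and analytic arcs (Corollary 12). Dancer [8] studied, for generic domains, whether this spectrum can contain an open set, and Molle and Passaseo [17] constructed infinitely many curves in it.

The argument has two parts. We first show that the singular points of nodal sets fall into countably many classes, and that two singularities of one class agree, after a similarity, up to a relative error of power order. This refines the analysis of Soave and Terracini [22], who determined the vanishing orders and the planar blow-ups at interior points. Logarithmic singularities like ours were studied for a related equation in [1], and unique continuation for sublinear equations is due to [20, 22, 23]. We give full proofs, since we need boundary points and rates. We then straighten the nodal set by a partial hodograph transformation, in the spirit of [13]. Solutions with the same singularities become zeros of a smooth Fredholm map between weighted spaces, and the classical theorems apply.

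The local finiteness obtained in [3] does not survive. In the last section we prove that for $1\le q<2$ the Lane–Emden spectrum of a ball in $\mathbb R^n$, $n\ge2$, is not discrete.

## 2 Preliminaries

In Sections 2 and 3, $\Omega\subset\mathbb R^2=\mathbb C$ is a bounded connected open set with $C^\infty$ boundary, and $F$ is admissible in the following sense. The letters $C$ and $\sigma$ denote a large and a small positive constant, which may change from line to line.

**Definition 1 (admissible potential)** A locally Lipschitz function $F:\mathbb R\to\mathbb R$ is *admissible* if it is analytic outside a locally finite set $\Sigma$, its derivative $f$ has polynomial growth, and the following holds at every $c\in\Sigma$. The two functions $t\mapsto f(c\pm t)$ extend holomorphically to a sector $\{0<|t|<\delta,\ |\arg t|<\delta\}$, and there they satisfy either

(a) $f(c\pm t)=O(|t|)$; or

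(b) $f(c\pm t)=\pm\lambda_\pm t^{q-1}+O(|t|^{q-1+\eta})$, for some $1\le q<2$ and $\lambda_+,\lambda_-,\eta>0$.

We put $f(c)=0$. We attach to $c$ the exponent $\gamma=0$ in case (a) and $\gamma=2/(2-q)$ in case (b).

**Remark 1** If $F$ is subanalytic, the Puiseux lemma provides $\Sigma$ and the holomorphic extensions, and it suffices to check (a) or (b) for real $t$. The potential $|t|^q/q$ is admissible for every real $q\ge1$. In case (b) we have $\gamma\geq2$ and $\gamma(q-1)=\gamma-2$.

The functional $J(u)=\int_\Omega\frac12|\nabla u|^2-F(u)$ is locally Lipschitz on $H_0^1(\Omega)$.

**Definition 2 (critical points and solutions)** A point $u$ is *Clarke critical* if $0\in\partial^\circ J(u)$, where $\partial^\circ$ is the Clarke subdifferential. A *solution* is a function $u\in H^1_0(\Omega)$ that belongs to $W^{2,r}(\Omega)$ for all $r<\infty$ and satisfies
$$-\Delta u=f(u)\quad\text{a.e. in }\Omega .$$

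**Proposition 3** *Every Clarke critical point is a solution.*

**Proof.** By [6] we have $-\Delta u\in\partial^\circ F(u)$ a.e. Hence $u\in W^{2,r}$ for all $r<\infty$. On each set $\{u=c\}$, $c\in\Sigma$, we have $\Delta u=0=f(c)$ a.e. □

We recall two classical facts (see [5, 11]).

**Lemma 4** *Let $u$ be of class $W^{2,r}$ near $0\in\mathbb R^2$ for all $r<\infty$.*

(i) *If $\Delta u=O(|z|^{\beta-2})$ with $\beta\ge2$, and $0<\beta'<\beta$, then $u=P+O(|z|^{\beta'})$, where $P$ is zero or a harmonic polynomial of degree less than $\beta'$.*

(ii) *If $|\Delta u|\le C|u|$ and $u$ vanishes to infinite order at $0$, then $u=0$ near $0$.*

The next lemma is the argument of [10, 19].

**Lemma 5 (Sard theorem for Fredholm equations)** *Let $\mathcal F$ be a $C^\infty$ map between Banach spaces, defined near $0$, with $\mathcal F(0)=0$ and $D\mathcal F(0)$ Fredholm. Let $\mathcal J$ be a $C^\infty$ function that is critical at each zero of $\mathcal F$. Then the values of $\mathcal J$ at the zeros close to $0$ form a set of Hausdorff dimension zero. This set is finite if $\mathcal F$ and $\mathcal J$ are analytic.*

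**Proof.** Let $P$ be a projection onto the range of $D\mathcal F(0)$. Near $0$, the set $\{P\mathcal F=0\}$ is a finite-dimensional smooth, or analytic, manifold containing the zeros of $\mathcal F$. On such a manifold the critical values of a $C^\infty$ function have Hausdorff dimension zero [9, 3.4.3], and an analytic function has finitely many critical values on each compact set [24]. □

## 3 A Sard theorem for Lipschitz integral functionals

### The singular points of a solution

Fix $c\in\Sigma$. We work near $0$ in a disc or an upper half-disc, and write $z=e^{-s+i\theta}$. Thus $\theta\in I$, where $I=\mathbb R/2\pi\mathbb Z$ or $I=[0,\pi]$. A *cell* is a set $[j,j+1]\times I$.

A *germ* is a function $u$, of class $W^{2,r}$ for all $r<\infty$, such that
$$-\Delta u=a(z)f(c+u),\qquad u(0)=0,\qquad \nabla u(0)=0 ,$$
for some smooth function $a$ with $a(0)=1$. We require that $u$ vanish identically in no neighbourhood of $0$ and, in a half-disc, that $u=0$ on the flat side. The coefficient $a$ may depend on the germ. In a half-disc, linear results are applied after extending $u$ and $\Delta u$ as odd functions of $\theta$.

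In case (b), let $f_0(\pm t)=\pm\lambda_\pm t^{q-1}$ for $t>0$, let $f_0(0)=0$, and let $F_0(t)=\int_0^tf_0$.

**Lemma 6** *Let $\varphi\in C^1(I)$ have only simple zeros. For all $h$ sufficiently $C^1$-close to $\varphi$ and all bounded $\tilde h$,*
$$\|f_0(h)-f_0(\tilde h)\|_{L^1(I)}\le C\|h-\tilde h\|_\infty .$$

**Proof.** The set $\{|h|\le t\}$ has measure at most $Ct$ for all $t>0$. Put $\varepsilon=\|h-\tilde h\|_\infty$. On $\{|h|\le2\varepsilon\}$ the integrand is $O(\varepsilon^{q-1})$, and this set has measure $O(\min(\varepsilon,1))$. Elsewhere the integrand is zero if $q=1$. If $q>1$ it is $O(\varepsilon|h|^{q-2})$, and $\int_I|h|^{q-2}\le C$. □

**Proposition 7 (rigidity of singular points)** *The germs fall into countably many classes. Each class has a gauge $m(s)$, which is one of*
$$e^{-ds},\qquad e^{-\gamma s},\qquad s^{1/(2-q)}e^{-\gamma s}.$$
*Here $d\ge2$ is an integer, with $d<\gamma$ in case (b), and the last two gauges occur only in case (b). Moreover:*

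(i) *For each germ $u$ there is $\varphi\in W^{2,\infty}(I)$, with only simple zeros, such that the $W^{2,4}$ norm of $u/m-\varphi$ on the $j$-th cell tends to zero as $j\to\infty$.*

(ii) *For any two germs $u,\tilde u$ of one class there are $\sigma>0$ and $\tau,\alpha\in\mathbb R$, with $\alpha=0$ in a half-disc, such that*
$$e^{-\gamma\tau}u(e^{\tau+i\alpha}z)-\tilde u(z)=O(m|z|^\sigma).$$

Each of these gauges satisfies
$$|z|^2f(c+t)=O(m)\quad\text{for } t=O(m). \tag{1}$$

**Proof.** We may take $c=0$ and $F(0)=0$. In (i) it suffices to prove uniform convergence. Indeed, the right-hand side $|z|^2af(u)/m$ of the equation for $u/m$ is then bounded, by (1). It converges a.e., to $f_0(\varphi)$ for the second gauge and to zero for the others. Elliptic estimates give the rest.

*Step 1. Germs of integer order.* Suppose that $u=O(|z|^\beta)$. By Lemma 4(i), $u=P+O(|z|^{\beta'})$ for every $\beta'<\beta+2$ in case (a), and for every $\beta'<2+(q-1)\beta$ in case (b). Start from $\beta=1$ and iterate as long as $P=0$.

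If some $P$ is nonzero, then $u=\operatorname{Re}(Az^d)+O(|z|^{d+\sigma})$ with $A\neq0$, and $d<\gamma$ in case (b). We classify these germs by $d$ and, in a half-disc, by the sign of the real number $iA$. The similarity in (ii) multiplies $A$ by $e^{(d-\gamma)\tau+id\alpha}$. Since $d\ne\gamma$, both (i) and (ii) hold.

In case (a) there are no other germs, by Lemma 4(ii). It remains to treat case (b) when $u=O(|z|^\beta)$ for every $\beta<\gamma$.

*Step 2. The equation on the cylinder.* The function $v=e^{\gamma s}u$ and its gradient grow more slowly than any exponential. We have
$$\mathcal Lv:=v_{ss}-2\gamma v_s+\gamma^2v+v_{\theta\theta}=-g, \tag{2}$$
where $g=\partial_vG$ and $G(s,\theta,v)=a\,e^{q\gamma s}F(e^{-\gamma s}v)$. Along $v$, for large $s$,
$$|g-f_0(v)|\le Ce^{-\sigma s}|v|^{q-1},\quad |\partial_sG|\le Ce^{-\sigma s}|v|^q,\quad G\ge0,\quad 2G-vg\ge |v|^q/C. \tag{3}$$

Let $y$ be any function with the same growth such that $\mathcal Ly=-h$ for $s\ge s_0$. Write $y=\operatorname{Re}(\zeta_y(s)e^{i\gamma\theta})+y^\perp$, where the first term collects the Fourier modes $\pm\gamma$. Thus $\zeta_y=0$ if $\gamma$ is not an integer. For $s\geq s_0+1$,
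$$\|y^\perp(s)\|_\infty+|\zeta_y'(s)|\le C\int_{s_0}^\infty k(s-t)\|h(t)\|_{L^1}\,dt+Ce^{-\sigma(s-s_0)}\|y\|_{C^1([s_0,s_0+1]\times I)}, \tag{4}$$
where $k(t)=e^{-\sigma|t|}(1+\log^+|t|^{-1})$.

To see this, cut off $y$ on $[s_0,s_0+1]$ and solve mode by mode. The characteristic roots of the mode $l$ are $\gamma\pm l$. For $|l|>\gamma$ the Green function has modulus $e^{\gamma t-|l||t|}/(2|l|)$, and the sum of these is $O(k(t))$. Each of the finitely many modes $|l|<\gamma$ has an exponentially decaying Green function. Finally,
$$\zeta_y'(s)=\int_s^\infty e^{-2\gamma(t-s)}\zeta_h(t)\,dt . \tag{5}$$

Apply (4) to $v$, and write $\zeta=\zeta_v$. For a small fixed $\varepsilon>0$ put
$$M(s)=\sup_{t\ge s_0}e^{-\varepsilon|t-s|}\big(1+\|v(t)\|_\infty\big).$$
The left side of (4) is at most $CM(s)^{q-1}$, and $M(t)\le e^{\varepsilon|t-s|}M(s)$. Integrating $\zeta'$ from $s$ to $t$ and using $q-1<1$, we get $M(s)\le C(1+|\zeta(s)|+M(s)^{q-1})$. Hence
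$$M\le C(1+|\zeta|),\qquad \|v^\perp\|_\infty+|\zeta'|\le C(1+|\zeta|)^{q-1}. \tag{6}$$

*Step 3. The case where $v$ is unbounded.* By (6), $\gamma$ is an integer and $\zeta$ is unbounded. Use (3), (6) and dominated convergence in (5). As $|\zeta(s)|\to\infty$, this gives
$$\zeta'=(b+o(1))|\zeta|^{q-2}\zeta ,$$
where $b>0$ depends only on $f_0$, on $I$ and, in a half-disc, on the sign of $i\zeta$. Thus $|\zeta|$ is eventually increasing and $|\zeta|^{2-q}\sim(2-q)bs$. These germs form one class in a disc, and two classes, according to the sign, in a half-disc. They have the third gauge.

Let $v,\tilde v$ belong to one class. For large $s$, define $C^1$ functions $\tau(s)=o(s)$ and $\alpha(s)$ by
$$\zeta(s)=e^{i\gamma\alpha(s)}\tilde\zeta(s+\tau(s)), \tag{7}$$
with $\alpha=0$ in a half-disc. Fix a large $s$ and set
$$y(t,\theta)=v(t,\theta)-\tilde v(t+\tau(s),\theta+\alpha(s)),\qquad t\ge s/2 .$$
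Then $\zeta_y(s)=0$, and $y$ and $\nabla y$ are bounded by a power of $t$.

By (6) and elliptic estimates, $v(t)/|\zeta(t)|$ is $C^1$-close to a sinusoid of amplitude one. Lemma 6, the homogeneity of $f_0$ and (3) therefore give
$$\|\mathcal Ly(t)\|_{L^1}\le Cs^{-1}\|y(t)\|_\infty+Ce^{-\sigma s}.$$
Let $N=\sup_{t\ge s/2}e^{-\varepsilon|t-s|}\|y(t)\|_\infty$, with $\varepsilon$ small and fixed. By (4) with $s_0=s/2$,
$$\|y^\perp(t)\|_\infty+|\zeta_y'(t)|\le Ce^{\varepsilon|t-s|}\big(N/s+e^{-\varepsilon s/3}\big).$$
On $[s/2,s/2+1]$ the same inequality follows from the polynomial bound. Integrating $\zeta_y'$ from $s$ gives $N\le C(N/s+e^{-\varepsilon s/3})$. Hence $\|y(s)\|_\infty$ and $\zeta_y'(s)$ are $O(e^{-\varepsilon s/3})$.

Differentiating (7), we find
$$\zeta_y'(s)/\zeta(s)=\tau'\,(\tilde\zeta'/\tilde\zeta)(s+\tau)+i\gamma\alpha' .$$
Since $\tilde\zeta'/\tilde\zeta\sim1/((2-q)s)$, both $\tau'$ and $\alpha'$ decay exponentially. So $\tau$ and $\alpha$ converge exponentially fast, and (ii) follows.

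In a disc we may take $\tilde v(s,\theta)=v(s,-\theta)$. Then $\tau=0$ and $\gamma\alpha=2\arg\zeta$, so $\arg\zeta$ converges. In a half-disc it is eventually constant. This proves (i).

*Step 4. The limits of a bounded $v$.* Now $v$ is bounded in $C^{1,1/2}$. Consider the energy
$$H(s)=\int_I\tfrac12v_s^2-\tfrac12v_\theta^2+\tfrac12\gamma^2v^2+G,\qquad H'=2\gamma\int_Iv_s^2+\int_I\partial_sG. \tag{8}$$
This is a form of the Weiss energy used in [18, 22]. By (3) and (8), $v_s$ is square integrable, so it tends to zero. Every limit point $\varphi$ of $v(s)$ in $C^1(I)$ thus satisfies
$$\varphi''+\gamma^2\varphi+f_0(\varphi)=0$$
and the boundary conditions on $I$. When $q=1$ we use here that $\varphi''=0$ a.e. on $\{\varphi=0\}$.

The quantity $E=\frac12\varphi'^2+\frac12\gamma^2\varphi^2+F_0(\varphi)$ is constant. If $E>0$, the zeros of $\varphi$ are simple, and its positive and negative arches have lengths
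$$T_\pm(E)=2\int_0^1\Big(\gamma^2(1-t^2)+\tfrac2q\lambda_\pm A_\pm^{q-2}(1-t^q)\Big)^{-1/2}dt,$$
where $A_\pm(E)$ are their amplitudes. Since $q<2$, we have $T_\pm'>0$. If $\varphi$ has $j_\pm$ arches of each sign, then
$$j_+T_+(E)+j_-T_-(E)=|I| . \tag{9}$$
So only countably many values of $E$ occur. The limit set is connected. Hence it is $\{0\}$, or it lies in one of countably many sets $\mathcal C$. In a disc, $\mathcal C$ consists of the rotations of one nonzero $\varphi$. In a half-disc it is a single nonzero $\varphi$.

*Step 5. The limit is not zero.* Suppose that $v\to0$, so that $H\to0$. Put $Z=\frac12\int_Iv^2$ and $W=\int_I|v|^q$. Then $Z=o(W)$. By (2), (3) and (8),
$$Z''-2\gamma Z'=2\int_Iv_s^2-2H+\int_I(2G-vg)\ \ge\ \frac{W(s)}C-C\int_s^\infty e^{-\sigma t}W(t)\,dt .$$
Given $K>0$ and $0<\varepsilon<1$, multiply by $\omega(s)=e^{Ks}/(1+\varepsilon e^{(K+\sigma/2)s})$ and integrate over $[s_0,\infty)$. Uniformly in $\varepsilon$,
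$$|\omega'|+|\omega''|\le C_K\,\omega,\qquad e^{-\sigma t}\int_{s_0}^t\omega\le Ce^{-\sigma t/2}\omega(t).$$
Integrate by parts, with $s_0$ large in terms of $K$. The terms containing $Z$ and the double integral are absorbed, so $\int_{s_0}^\infty\omega W$ is bounded independently of $\varepsilon$. Thus $\int^\infty e^{Ks}W<\infty$ for every $K$. By interpolation, $v$ and $\nabla v$ decay faster than any exponential.

We conclude by a weighted energy argument that goes back to Kato [12]. For $K\geq1$ put $y=e^{Ks}v$ and
$$H_K=\int_I\tfrac12y_s^2-\tfrac12y_\theta^2+\tfrac12(\gamma+K)^2y^2+e^{2Ks}G .$$
By (3), for $s$ larger than a number independent of $K$,
$$H_K'=\int_I2(\gamma+K)y_s^2+e^{2Ks}\big(K(2G-vg)+\partial_sG\big)\ge0 .$$
Since $H_K\to0$, we have $H_K\le0$, and so $(\gamma+K)^2\int_Iv^2\le\int_Iv_\theta^2$. Letting $K\to\infty$ gives $v=0$ for large $s$. This contradicts the definition of a germ.

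*Step 6. Exponential convergence.* We follow the scheme of Simon [21]. Let $h\in W^{2,1}(I)$ satisfy the boundary conditions and be $C^1$-close to $\mathcal C$. Put $e=h''+\gamma^2h+f_0(h)$. We claim that
$$\operatorname{dist}_{C^1}(h,\mathcal C)\le C\|e\|_{L^1}. \tag{10}$$

Near the orbit of $\varphi$ in the phase plane, the energy $E$ and the time along the flow are bi-Lipschitz local coordinates, smooth off the axis $\{h=0\}$. Indeed the orbit crosses this axis transversally, and near the axis the time is $\pm\int_0^h(2E-\gamma^2t^2-2F_0(t))^{-1/2}dt$. Along $(h,h')$ these coordinates have derivatives $O(|e|)$ and $1+O(|e|)$. So the energy equals a constant $E_1$ up to $O(\|e\|_{L^1})$, and (9) holds at $E_1$ with the same error. Since $T_\pm'>0$, the number $E_1$ is within $O(\|e\|_{L^1})$ of the energy of $\varphi$. This proves (10).

Let $\mathcal E(h)=\int_I-\frac12h'^2+\frac12\gamma^2h^2+F_0(h)$. The equation for $\varphi$ and Lemma 6 give $|\mathcal E(h)-\mathcal E(\varphi)|\le C\|h-\varphi\|_{C^1}^2$. Put $R(s)=\int_s^\infty\!\int_Iv_s^2$. Since $H\to\mathcal E(\varphi)$, relations (2), (3), (8) and (10) yield, for almost all large $s$,
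$$R(s)\le C\int_I(v_{ss}^2+v_s^2)+Ce^{-\sigma s}. \tag{11}$$

To bound $v_{ss}$, apply a difference quotient $D$ in $s$ to (2), and test with $\chi(s)^2Dv$, where $\chi$ is a cutoff. By Lemma 6, for every $\varepsilon>0$,
$$\int_I|Df_0(v)||Dv|\le C\|Dv\|_\infty^2\le\varepsilon\int_I(Dv_\theta)^2+C_\varepsilon\int_I(Dv)^2 .$$
In the term containing $g-f_0(v)$, move $D$ onto the test function. We obtain
$$\int_s^{s+1}\!\!\int_Iv_{ss}^2\le C\big(R(s-1)-R(s+2)\big)+Ce^{-\sigma s}.$$
Integrating (11) over $[s,s+1]$ now gives $(1+C)R(s+2)\le CR(s-1)+Ce^{-\sigma s}$. So $R$ decays exponentially. Hence $v(s)$ converges exponentially fast to an element of $\mathcal C$, first in $L^2$ and then, by interpolation, uniformly. We classify these germs by $\mathcal C$. They satisfy (i) and (ii) with the second gauge. □

For a solution $u\not\equiv0$, let
$$S(u)=\{p\in\overline\Omega:\ u(p)\in\Sigma,\ \nabla u(p)=0\}.$$
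At a boundary point we flatten $\partial\Omega$ by a conformal map, smooth up to the boundary, whose derivative at that point has modulus one. Then $u-u(p)$ either is a germ at $p\in S(u)$ or vanishes near $p$.

By Proposition 7(i), a point of the first kind is isolated in $S(u)$. The points of the second kind therefore form an open and closed subset of $\overline\Omega$, which is empty since $u\not\equiv0$. Thus $S(u)$ is finite and $\{u\in\Sigma\}$ has measure zero.

From now on we use the charts $\kappa_p(z)=p+z$ at interior points. At a boundary point, $\kappa_p$ denotes the chart given by arclength from $p$ and distance to $\partial\Omega$. It differs from the conformal chart by a smooth map $z+O(|z|^2)$, so Proposition 7 remains valid in it.

### A Fredholm equation for nearby solutions

Fix a solution $u_0\not\equiv0$. Put $S=S(u_0)$ and $c_p=u_0(p)$, and let $\gamma_p$ be the exponent attached to $c_p$. Choose smooth positive functions $\rho$ and $m$ on $\overline\Omega\setminus S$ which, near each $p\in S$, equal $|z|$ and the gauge.

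The metric $\rho^{-2}|dx|^2$ has one asymptotically cylindrical end for each $p\in S$. Unless otherwise stated, Sobolev and Hölder norms refer to this metric, and the compact part counts as one more cell. For a fixed small $\sigma>0$, put
$$\mathcal X=\{\psi\in\rho^\sigma W^{2,4}:\ \psi=0\text{ on }\partial\Omega\setminus S\},\qquad \mathcal Y=\rho^\sigma L^4 .$$

Choose a smooth vector field $X$ and a smooth function $Y$ on $\overline\Omega\setminus S$ such that
$$Y-X\cdot\nabla u_0\ge m/C,\qquad |Y|\le C\min(1,\operatorname{dist}(u_0,\Sigma)). \tag{12}$$
Far out on an end with limit $\varphi$, take $X=X_0(\theta)\partial_\theta$ and $Y=mY_0(\theta)$, where $Y_0-X_0\varphi'>0$ and $Y_0$ vanishes near the zeros of $\varphi$. Near any other point $x_0$, take $(X,Y)=(0,1)$ if $u_0(x_0)\notin\Sigma$, and $(X,Y)=(-\nabla u_0(x_0),0)$ otherwise. Then glue by a partition of unity.

We also allow the singular points to move. Let $\xi=(b_p,\tau_p,\alpha_p)_{p\in S}$, with $\tau_p,\alpha_p$ real and $b_p$ complex. At boundary points we require $b_p\in\mathbb R$ and $\alpha_p=0$. Let $\chi_p$ be cutoffs equal to $1$ near $p$, with small disjoint supports. Let $\Theta_\xi$ be the diffeomorphism of $\overline\Omega$ given in the chart $\kappa_p$ by
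$$z\mapsto z+\chi_p\big(b_p+(e^{\tau_p+i\alpha_p}-1)z\big),$$
and equal to the identity elsewhere. For small $(\xi,\psi)$ set
$$\Phi=\Theta_\xi+\psi X,\qquad w=w_\xi+\psi Y,\qquad w_\xi=u_0+\sum_p\chi_p(e^{\gamma_p\tau_p}-1)(u_0-c_p).$$

In the Euclidean sense, $\Phi$ and $w$ belong to $C^1(\overline\Omega)$, and $\Phi$ is $C^1$-close to the identity. Since $\Phi$ preserves $\partial\Omega$, it is a diffeomorphism of $\overline\Omega$. Define
$$u[\xi,\psi]=w\circ\Phi^{-1},\qquad \mathcal J(\xi,\psi)=J(u[\xi,\psi]),\qquad \mathcal F(\xi,\psi)=\frac{\rho^2}{m}\big(\Delta_\Phi w+f(w)\big).$$
Here $\Delta_\Phi w=(\Delta u[\xi,\psi])\circ\Phi$. In Euclidean coordinates,
$$\Delta_\Phi w=\sum_{i,j}A_{ij}\big(\partial_{ij}w-\nabla w\cdot(D\Phi)^{-1}\partial_{ij}\Phi\big),\qquad A=(D\Phi^TD\Phi)^{-1}. \tag{13}$$

**Lemma 8** *For all sufficiently small $\sigma>0$, the $\mathcal Y$-valued map $\mathcal F$ and the function $\mathcal J$ satisfy the assumptions of Lemma 5. They are analytic if $\partial\Omega$ is analytic. If $\mathcal F(\xi,\psi)=0$, then $u[\xi,\psi]$ is a solution.*

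**Proof.** *Regularity.* We first let $\Theta$ range over all maps near the identity in the Euclidean space $C^2(\overline\Omega;\mathbb R^2)$ such that each $D\Theta(p)$ is $e^{\tau_p}$ times a rotation. These maps form an analytic Banach manifold. The map $\xi\mapsto\Theta_\xi$ into it is $C^\infty$, and it is analytic if $\partial\Omega$ is. So it suffices to show that the formulas for $\mathcal F$ and $\mathcal J$ are holomorphic for complex $(\Theta,\psi)$ in a small ball.

For such parameters, (12) gives $|w-u_0|\le\varepsilon\min(1,\operatorname{dist}(u_0,\Sigma))$ with $\varepsilon$ small. Thus $w=u_0$ where $u_0\in\Sigma$, and elsewhere $w$ stays in the domain of the holomorphic extension of $f$. By (1), (13) and Proposition 7(i), the restriction of $\mathcal F$ to each cell $Q$ is holomorphic with values in $L^4(Q)$. The radius of holomorphy and the bound are independent of $Q$. The Cauchy estimates give
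$$\|\mathcal F(\Theta,\psi)-\mathcal F(\Theta,0)\|_{L^4(Q)}\le C\|\psi\|_{W^{2,4}(Q)} .$$

Near $p$, for $\psi=0$ and with Euclidean derivatives,
$$\Delta_\Theta w=e^{(\gamma_p-2)\tau_p}\Delta u_0+O(\rho|D^2u_0|+|\nabla u_0|).$$
In case (a), both $f(w)$ and $\Delta u_0$ are $O(m)$. In case (b),
$$f(w)=e^{(\gamma_p-2)\tau_p}f(u_0)+O(m^{q-1+\eta}),$$
so the leading terms cancel. In either case $\|\mathcal F(\Theta,0)\|_{L^4(Q)}=O(\rho^{\sigma_0})$ for some $\sigma_0>0$.

For $\sigma<\sigma_0$, the map $\mathcal F$ is therefore bounded into $\mathcal Y$. Being holomorphic on each cell, it is holomorphic. So is
$$\mathcal J=\int_\Omega\big(\tfrac12\nabla w\cdot A\nabla w-F(w)\big)\det D\Phi\,dx .$$

*The Fredholm property.* As $\xi$ is finite-dimensional, we need only consider $L=D_\psi\mathcal F(0,0)$. By (13),
$$L\psi=\frac{\rho^2}{m}\Big(\Delta(\psi Y)-\nabla u_0\cdot\Delta(\psi X)-2\sum_{i,j}\partial_i(\psi X_j)\partial_{ij}u_0+f'(u_0)Y\psi\Big).$$
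This operator is uniformly elliptic, by (12). By Proposition 7(i), on each end its leading coefficients converge uniformly, and the others converge in $L^4$ on cells. The limit has the form
$$L_\infty=b_0(\theta)(\partial_s^2+\partial_\theta^2)+b_1(\theta)\partial_s+b_2(\theta)\partial_\theta+b_3(\theta),$$
where $b_0$ is continuous and positive and $b_1,b_2,b_3$ are bounded. Since $W^{2,4}\subset C^1$, the norm of $L-L_\infty$ on $\{s>s_0\}$ tends to zero as $s_0\to\infty$.

We now argue as in [16]. Replacing $\partial_s$ by $\nu\in\mathbb C$ gives a holomorphic family of Fredholm operators on $I$. If $|\operatorname{Re}\nu|\le1$ and $|\nu|$ is large, these are small relative perturbations of $b_0(\partial_\theta^2+\nu^2)$. They are then invertible, with
$$\|h\|_{H^2}+|\nu|^2\|h\|_{L^2}\le C\|L_\infty(\nu)h\|_{L^2}.$$
Invertibility therefore fails at finitely many points of the strip. For small $\sigma>0$, none of them has real part $-\sigma$.

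The Fourier transform inverts $L_\infty$ on $e^{-\sigma's}L^2(\mathbb R\times I)$ for all $\sigma'$ near $\sigma$, and these inverses agree on compactly supported data. Relative to the weight $e^{-\sigma s}$, the inverse thus decays exponentially with the distance between cells. Local $L^4$ estimates and Young's inequality show that $L_\infty$ is an isomorphism from $e^{-\sigma s}W^{2,4}$, with the boundary condition, onto $e^{-\sigma s}L^4$. Gluing these inverses to a parametrix on the compact part inverts $L$ on both sides, up to a compact operator and an operator of small norm. Hence $L$ is Fredholm.

*Criticality.* Let $\mathcal F(\xi,\psi)=0$. Then $u=u[\xi,\psi]\in C^1(\overline\Omega)$ solves the equation outside a finite set, so it is a solution. Let $u_t$ correspond to a line through $(\xi,\psi)$, with $u_t=u$ at $t=0$. Since $u\in C^{1,3/4}(\overline\Omega)$, we have, in Euclidean norms,
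$$\|u_t-u\|_\infty=O(t),\qquad\|\nabla(u_t-u)\|_\infty=O(|t|^{3/4}).$$
The set $\{u\in\Sigma\}$ is negligible, so dominated convergence gives
$$J(u_t)-J(u)=\int_\Omega\tfrac12|\nabla(u_t-u)|^2-\big(F(u_t)-F(u)-f(u)(u_t-u)\big)=o(t).\qquad\square$$

The maps $u[\xi,\psi]$ need not describe all the solutions near $u_0$, because a singular point may disappear. The next lemma gets around this.

**Lemma 9 (countable covering)** *For each solution $u_0\not\equiv0$ and each small $\sigma$, choose any neighbourhood of the origin in the space of pairs $(\xi,\psi)$. Then there are countably many of these neighbourhoods such that every nonzero solution equals $u[\xi,\psi]$ for a zero of $\mathcal F$ in one of them.*

**Proof.** Fix a reference germ $U$ in each class. Let $u\not\equiv0$ be a solution. By Proposition 7(ii), there are an integer $N$ and, for each $p\in S(u)$, numbers $\tau,\alpha$ such that
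$$\big|e^{-\gamma\tau}\big(u(\kappa_p(e^{\tau+i\alpha}z))-u(p)\big)-U(z)\big|\le N\,m\,|z|^{1/N}\qquad(|z|\le1/N). \tag{14}$$
Order $S(u)$, and mark $u$ with the list of triples $(p,\tau,\alpha)$. Its *signature* consists of $N$ and of the following data for each singular point: its level $u(p)$, its class, and whether it lies on $\partial\Omega$.

There are countably many signatures. The marked solutions with a given signature form a subset of a separable metric space $C(\overline\Omega)\times\mathbb R^l$. By the Lindelöf property, it suffices to prove the following. If marked solutions $u_n$ converge to $u_0$ within one signature, and $\sigma<1/(3N)$ is small, then for large $n$ we have $u_n=u[\xi_n,\psi_n]$ with $(\xi_n,\psi_n)\to0$.

Let $\xi_n\to0$ consist of the displacements of the singular points, read in the charts $\kappa_p$, and of the differences of the numbers $\tau,\alpha$. By (14) and uniform convergence, there are $\varepsilon_n\to0$ with
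$$|u_n\circ\Theta_{\xi_n}-w_{\xi_n}|\le m\min(\varepsilon_n,C\rho^{1/N}). \tag{15}$$
By (1) and elliptic estimates, the functions $(u_n\circ\Theta_{\xi_n}-u_0)/m$ are bounded in $W^{2,4}\subset C^{1,1/2}$ on all cells, uniformly in $n$. They tend to zero uniformly by (15), hence also in $C^1$.

Extend $u_n$ across $\partial\Omega$ by odd reflection in the normal variable, and consider
$$h_n(x,t)=\big(u_n(\Theta_{\xi_n}(x)+tX(x))-w_{\xi_n}(x)-tY(x)\big)/m(x).$$
By (12), $\partial_th_n\le-1/C$ for large $n$ and for $t$ in a fixed interval around $0$. So $h_n(x,\cdot)$ has a unique zero $\psi_n(x)$ in this interval, and $\psi_n=0$ on $\partial\Omega$. The implicit function theorem bounds $\psi_n$ in $C^{1,1/2}$ on all cells. By (15) and interpolation,
$$\|\psi_n\|_{C^1(Q)}\le C\min\big(\varepsilon_n,\ \sup\nolimits_Q\rho^{1/N}\big)^{1/3}. \tag{16}$$
Thus $\Theta_{\xi_n}+\psi_nX$ is a diffeomorphism of $\overline\Omega$. Differentiating $h_n(x,\psi_n(x))=0$ shows that $\psi_n\in W^{2,4}(Q)$ for each $Q$. By construction, $u_n=u[\xi_n,\psi_n]$ and $\mathcal F(\xi_n,\psi_n)=0$.

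By (13), the last equation is affine in the second derivatives of $\psi_n$, with uniformly elliptic and uniformly Hölder coefficients. The remaining terms differ from $\mathcal F(\xi_n,0)$ by $O(\|\psi_n\|_{C^1(Q)})$ in $L^4(Q)$. If $Q'$ is the union of $Q$ and the adjacent cells, then
$$\|\psi_n\|_{W^{2,4}(Q)}\le C\big(\|\psi_n\|_{C^1(Q')}+\|\mathcal F(\xi_n,0)\|_{L^4(Q')}\big).$$
We have $\mathcal F(\xi_n,0)\to0$ in $\mathcal Y$. Summing over the cells, and using (16) with $\sigma<1/(3N)$, we obtain $\psi_n\to0$ in $\mathcal X$. □

**Theorem 10 (main result)** *Let $\Omega$ be a bounded planar domain with $C^\infty$ boundary, and let $F$ be admissible. Then the values of $J$ on the set of solutions, and in particular its Clarke critical values, form a set of Hausdorff dimension zero. If $\partial\Omega$ is analytic, this set is countable. In both cases $J$ is constant on each connected set of Clarke critical points.*

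**Proof.** By Lemma 8, we may choose the neighbourhoods in Lemma 9 so that the conclusion of Lemma 5 holds in each of them. Countably many of them account for all the nonzero solutions. Together with Proposition 3, this proves the first two assertions. The image of a connected set is an interval, and an interval of dimension zero is a point. □

**Corollary 11 (Lane–Emden spectrum)** *Let $\Omega$ be as in Theorem 10 and let $1\le q<\infty$. Consider the set of $\lambda$ for which*
$$-\Delta u=\lambda|u|^{q-2}u,\qquad u\in H^1_0(\Omega),\qquad\|u\|_{L^q}=1$$
*is solvable, where $|u|^{-1}u$ is read as $0$ when $u=0$. This set has Hausdorff dimension zero, and it is countable if $\partial\Omega$ is analytic.*

**Proof.** The case $q=2$ is classical. Otherwise $\lambda>0$, and $\lambda^{1/(q-2)}u$ is a solution for $F(t)=|t|^q/q$. Its energy is
$$\big(\tfrac12-\tfrac1q\big)\lambda^{q/(q-2)}, \tag{17}$$
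so Theorem 10 applies. □

**Corollary 12 (Fučík spectrum)** *Let $\Omega$ be a bounded planar domain with analytic boundary. The set of $\mu=(\mu_+,\mu_-)$ for which $-\Delta u=\mu_+u^+-\mu_-u^-$ has a nonzero solution in $H_0^1(\Omega)$ is a countable union of points and analytic arcs.*

**Proof.** Here $\Sigma=\{0\}$ and case (a) holds. The classes come from Step 1 of Proposition 7, so we may use the harmonic polynomials as references in (14), for all $\mu$ at once. The parameter $\mu$ enters $\mathcal F$ linearly, through a term of size $O(\rho^2)$. Lemmas 8 and 9 therefore hold with $\mu$ added to the finite-dimensional variables and to the marking, criticality being understood with respect to $(\xi,\psi)$.

Locally, the zeros of $\mathcal F$ form an analytic subset of a finite-dimensional analytic manifold. This subset is a countable union of analytic manifolds on each of which $\mu$ has constant rank (see [2]). Testing the equation with $u$ shows that $\mathcal J=0$ on these manifolds. Differentiating along them, we get
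$$\Big(\int_\Omega(u^+)^2\Big)d\mu_++\Big(\int_\Omega(u^-)^2\Big)d\mu_-=0 .$$
So the rank of $\mu$ is at most one, and the constant rank theorem concludes the proof. □

**Remark 2** The planar setting gives isolated singular points and the ordinary differential equation of Step 4. We do not obtain the theorem in higher dimensions. Nor does it cover every subanalytic Lipschitz potential. For instance, it excludes obstacle-type corners, where $\lambda_\pm<0$, and jumps of $f$ between two values of the same sign.

## 4 An example of critical values that accumulate at a nonzero level

In this section $B$ is the unit ball of $\mathbb R^n$, $n\ge2$, and
$$J(u)=\int_B\tfrac12|\nabla u|^2-F(u),\qquad F(t)=|t|^q/q,\qquad 1\le q<2 .$$
Proposition 3 remains valid. The classical minimax values of $J$ tend to $0$. By (17) this corresponds to eigenvalues tending to infinity, and is compatible with a discrete spectrum.

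**Theorem 13** *The Clarke critical values of $J$ have a negative accumulation point. Hence the Lane–Emden spectrum of $B$ has a finite accumulation point.*

In particular, for $1<q<2$ the spectrum of a ball is not exhausted by the Lusternik–Schnirelman sequence of [4], which tends to infinity. The proof combines a genus argument of Clark's type [7] with the instability of a singular nodal set. For a related equation, the instability of cross-shaped singularities was observed by Monneau and Weiss [18].

### Construction of the example

Write $x=(r\cos\theta,r\sin\theta,x')$ and fix an integer $k>\gamma=2/(2-q)$. Let $V\subset H^1_0(B)$ consist of the functions that are even and $2\pi/k$-periodic in $\theta$. The map
$$(\iota u)(r,\theta,x')=-u(r,\theta+\pi/k,x')$$
is an isometric involution of $V$ that preserves $J$. Let $V_\pm=\{u\in V:\iota u=\pm u\}$. The functions independent of $\theta$ belong to $V_-$.

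An element of $V_+$ vanishes on the walls of the wedge $B\cap\{|\theta|<\pi/2k\}$, and is determined by odd reflections from its restriction to that wedge. Let $u_0$ minimize $J$ on $V_+$, and put $\ell=J(u_0)$. Since $q<2$, we have $\ell<0$. We may assume that $u_0\ge0$ in the wedge. There it is bounded, positive, and solves $-\Delta u_0=u_0^{q-1}$. For $q=1$ it is the torsion function of the wedge.

**Fact 1.** We have $|u_0|+r|\nabla u_0|\le Cr^\gamma$ on $\{|x|<1/2\}$.

**Fact 2.** For every $N$ there is a continuous map $h:S^N\to V\cap\{J<\ell\}$ with $h(-y)=\iota h(y)$.

**Fact 3.** For every $\ell'<\ell$ there are $N$ and a continuous linear map $P:V\to\mathbb R^N$ such that $P\iota=-P$ and $P$ has no zero on $V\cap\{J\le\ell'\}$.

**Proof of Fact 1.** Take $\gamma<k'<k$. In the wedge, $\cos k'\theta$ is bounded below by a positive constant. For $2\le\beta\le\gamma$,
$$-\Delta(r^\beta\cos k'\theta)=(k'^2-\beta^2)r^{\beta-2}\cos k'\theta\ge r^{\beta-2}/C .$$
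By the maximum principle, a bound $u_0\le C_jr^{\beta_j}$ with $0\le\beta_j\le\gamma$ implies
$$u_0\le KC_j^{q-1}r^{2+(q-1)\beta_j},$$
with $K$ independent of $j$. Start from $\beta_0=0$. The exponents tend to $\gamma$, and the constants stay bounded because $q-1<1$. So $|u_0|\le Cr^\gamma$. The reflected function solves the equation across the walls, and interior estimates on balls of radius $r/2$ give the gradient bound. □

**Proof of Fact 2.** For small $r$, $|x'|<1/4$ and $|t|\le r^\gamma$, we claim that
$$\int_0^{2\pi}\big(F(u_0+t)-F(u_0)-f(u_0)t\big)\,d\theta\ge \frac{t^2}{Cr^2}. \tag{18}$$
If $q>1$, this follows from Fact 1, because $F''(y)\ge r^{-2}/C$ for $0<|y|\le Cr^\gamma$. If $q=1$, the integrand is nonnegative. It is at least $|t|$ wherever $u_0$ and $t$ have opposite signs and $|u_0|\le|t|/2$. By Fact 1, this occurs on an arc of length at least $|t|/(Cr^2)$ next to a wall. This proves (18).

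Let $\psi$ be independent of $\theta$, supported in this region, and such that $|\psi|\le r^\gamma$. By symmetry, $\int\nabla u_0\cdot\nabla\psi=\int f(u_0)\psi=0$. So (18) gives
$$J(u_0+\psi)-\ell\le\int_B\tfrac12|\nabla\psi|^2-\frac{\psi^2}{Cr^2}.$$
Take for $\psi$ a small multiple of $\psi_1(\log r)\psi_2(x')$, where $\psi_2$ is a fixed cutoff (omitted if $n=2$). If $\psi_1$ is a slowly varying bump supported far to the left, the right-hand side is negative. We thus obtain functions $\psi^0,\dots,\psi^N$ of this kind with disjoint supports. Their contributions to $J$ add up, so $h(y)=u_0+\sum_iy_i\psi^i$ has the required properties. □

**Proof of Fact 3.** The set $V\cap\{J\le\ell'\}$ is weakly compact and does not meet $V_+$. It is therefore covered by finitely many weakly open sets $\{\langle u,e_i\rangle\ne0\}$ with $e_i\in V_-$. Put $Pu=(\langle u,e_i\rangle)_i$. □

**Proof of Theorem 13.** At a point of $V$, each Clarke subgradient of $J|_V$ is the orthogonal projection of a Clarke subgradient of $J$. This projection is an average over the dihedral group, so by convexity it is itself a Clarke subgradient of $J$. Thus critical points of $J|_V$ are critical for $J$. Moreover $J|_V$ satisfies the Palais–Smale condition, because $J$ is coercive and $(-\Delta)^{-1}:L^2\to H^1_0$ is compact.

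Suppose that some interval $[\ell',\ell)$ contains no critical value. Take $N$ and $P$ from Fact 3, then $h$ from Fact 2, and choose $\ell''\in[\ell',\ell)$ with $J\circ h\le\ell''$. The deformation theorem of Chang [6] gives a continuous map
$$D:V\cap\{J\le\ell''\}\to V\cap\{J\le\ell'\}.$$
It can be taken to commute with $\iota$, by averaging the pseudo-gradient field. Then $P\circ D\circ h$ is an odd continuous map from $S^N$ to $\mathbb R^N\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem.

Hence the critical values accumulate at $\ell<0$. The assertion on the spectrum follows from (17). □
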